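# Monotonic Improvement and Last-Iterate Tail Bounds for Single-Rollout Policy Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that policy mirror descent keeps an approximate form of its monotonic improvement property when each update at a state uses one on-policy rollout. With high probability, no iterate is worse than any earlier iterate by more than a term of the order of the step size, up to logarithms. This term depends neither on the number of states nor on how rarely they are sampled. It follows that the last iterate competes with any covered policy at the rate $\tilde O(1/\sqrt T)$, with polynomial dependence on the horizon and logarithmic dependence on the confidence level. We establish these results for two algorithms: natural policy gradient with damped importance weights, and log-barrier mirror descent with unmodified weights. Finally, we show that without damping, the sample complexity of natural policy gradient is exponential in the horizon or polynomial in the inverse failure probability.

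## 1 Introduction

*Natural Policy Gradient* (NPG) and its generalization *Policy Mirror Descent* (PMD) underlie many policy optimization methods. NPG was introduced by Kakade (2001). With exact action values, it improves the policy at every step and converges to an optimal one (Agarwal et al., 2021). This *monotonic improvement* property also motivates conservative policy iteration (Kakade and Langford, 2002) and trust region methods (Schulman et al., 2015). It means that the current policy is always the best one found so far.

With sampled action values, the standard way to retain the property is to certify each step with a large batch. A method that updates after every rollout cannot do this, and many of its steps make the policy worse. Summing worst-case losses does not help either. A step of size $\eta$ can lose order $\eta^2$ in expectation, and learning takes order $\eta^{-2}$ steps. Guarantees for such methods therefore usually concern an average over the iterates.

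A second difficulty arises when actions are drawn from the current policy. Unbiased estimates then contain importance weights $1/\pi(a|s)$, whose variance has no uniform bound. Li and Lan (2023) showed that PMD can nevertheless learn without forced exploration of the actions. For NPG, however, their high-probability bound is exponential in the horizon.

These works leave a basic question open. *Can an on-policy method with one rollout per update be nearly monotone, and converge in the last iterate at the rate $\tilde O(1/\sqrt T)$, with high probability and polynomial dependence on the horizon?*

We answer it positively for tabular problems. Our starting point is the analysis of stochastic mirror descent by Eldowa and Paudice (2023). They handle heavy tails on unbounded domains by dividing each step of the analysis by a running maximum of the distance to the comparator. We adapt this device to importance-weighted noise, and obtain a tail bound that remains useful on arbitrarily short time windows (Section 4). Applying it with past policies as comparators gives near-monotonicity and last-iterate convergence (Section 5). For NPG we add a small damping constant to the denominator of the importance weight. Section 6 shows that the last-iterate guarantee is false without it.

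## 2 Related Works

For *monotonic improvement from samples*, conservative policy iteration reaches accuracy $\alpha$ with $O(\alpha^{-2})$ updates of $\tilde O(\alpha^{-2})$ rollouts each (Kakade and Langford, 2002). The safe policy gradient method of Papini et al. (2022) uses batches that grow as the gradient shrinks. These methods certify every step. We allow a total deterioration of $\alpha$ between any two times, and use $\tilde O(\alpha^{-2})$ rollouts overall.

For *stochastic PMD*, best-iterate and average-iterate bounds appear in Shani et al. (2020), Agarwal et al. (2021) and Lan (2023). Last-iterate bounds are known with added regularization (Lan, 2023), with large batches (Xiao, 2022), and with light-tailed estimates of the whole table of action values (Ju and Lan, 2024). Jia and Lan (2026) prove high-probability bounds for a value-based variant. The on-policy analyses of Li and Lan (2023) and Ju and Lan (2025) are the closest to ours. They obtain polynomial high-probability bounds with Tsallis regularizers, under mixing assumptions that ensure every state is visited. We know of no earlier bound on the deterioration along a single-rollout run that is free of coverage assumptions.

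Failures of *on-policy NPG* were studied by Chung et al. (2021) and Mei et al. (2021, 2022). They showed that, depending on the baseline, it can commit to a suboptimal action. Our lower bound concerns the cost-based estimator, which does converge in expectation. It is related to the large variance of Exp3 against an adversary (Lattimore and Szepesvári, 2020, Chapter 11), but it holds in a fixed MDP.

Neither algorithm that we study is new. Damped weights are the *implicit exploration* estimator of Kocák et al. (2014) and Neu (2015), which Luo et al. (2021) used for high-probability regret in policy optimization. Log-barrier updates were used by Foster et al. (2016), Wei et al. (2020) and Lee et al. (2020).

Our proofs also borrow from *convex optimization*. The running-maximum normalization of Eldowa and Paudice (2023) builds on Nguyen et al. (2023). Comparing the last iterate with earlier ones is due to Shamir and Zhang (2013), and Harvey et al. (2019) gave tail bounds by this route. The halving of windows follows Jain et al. (2021).

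## 3 Problem Setting

Consider an MDP with a finite state space $\mathcal S$, $A\ge2$ actions, costs $c(s,a)\in[0,1]$ and discount factor $\gamma\in[0,1)$. Write $H=1/(1-\gamma)$ for the horizon. We normalize values to lie in $[0,1]$:
$$Q^\pi(s,a)=(1-\gamma)\,\mathbb E_\pi\Big[\sum_{i\ge0}\gamma^i c(s_i,a_i)\,\Big|\,s_0=s,\ a_0=a\Big].$$
For a fixed initial distribution $\rho$, the objective is to minimize $J(\pi)=\sum_s\rho(s)\langle Q^\pi(s,\cdot),\pi(s)\rangle$. Let $d^\pi(s)=(1-\gamma)\sum_{i\ge0}\gamma^iP_{\rho,\pi}(s_i=s)$. The performance difference lemma (Kakade and Langford, 2002) states that any two policies $\pi$ and $z$ satisfy
$$J(\pi)-J(z)=H\sum_s d^z(s)\,\langle Q^\pi(s,\cdot),\pi(s)-z(s)\rangle. \tag{1}$$

In round $t$ the learner holds a policy $\pi_t$ and receives samples at a random set of states. Let $\mathcal F_t$ be the history up to the end of round $t$, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$.

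**Assumption 1.** There are fixed rates $\mu(s)\in(0,1]$ such that, given $\mathcal F_{t-1}$, each state $s$ is sampled in round $t$ with probability $\mu(s)$. Given that it is sampled, the learner observes an action $a\sim\pi_t(s)$ and a return $Y\in[0,1]$ with conditional mean $Q^{\pi_t}(s,a)$.

The rates can be arbitrarily small, and the samples at different states can be arbitrarily dependent. One valid return is the cost incurred $k$ steps into a rollout, where $P(k=i)=(1-\gamma)\gamma^i$. The assumption covers two standard models.

- *Restarts.* Each round is one rollout from a state drawn from a distribution $\mu$.
- *A single trajectory.* Each round follows $\pi_t$ until every state has been visited, and then for $k$ more steps. The learner uses the first visit to each state. By the strong Markov property, the assumption holds with $\mu\equiv1$.

Let $\mathcal P$ be the simplex over the actions and $\mathcal P_+$ its subset with positive entries. Let $B$ be a Bregman divergence.

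> **Algorithm 1: Single-Rollout Policy Mirror Descent**
>
> **input:** step size $\eta>0$, damping $\lambda\ge0$, a policy $\pi_1$ with all $\pi_1(s)\in\mathcal P_+$
>
> **for** $t=1,2,\dots$ and each state $s$:
>
> - if $s$ is not sampled, set $\pi_{t+1}(s)=\pi_t(s)$;
> - if $s$ is sampled with outcome $(a,Y)$, let $p=\pi_t(s)$ and set $\pi_{t+1}(s)=p'$, where
> $$p'=\arg\min_{x\in\mathcal P}\ \frac{\eta Y x_a}{p_a+\lambda}+B(x,p).$$

We study two instances. *Damped NPG* uses $B(x,p)=\mathrm{KL}(x\|p)$ and $\lambda>0$. *Barrier PMD* uses $\lambda=0$, $\eta\le1/4$ and
$$B(x,p)=\sum_b h(x_b/p_b-1),\qquad h(u)=u-\log(1+u).$$
In both cases the iterates stay in $\mathcal P_+$.

## 4 Best Iterate Analysis

The usual analysis bounds the regret at each state and sums the bounds using (1). On a window of $m$ rounds, the standard tail bound for damped weights (Neu, 2015) adds a term of order $\log(1/\delta)/(\lambda\mu(s)m)$ to the average regret at $s$. This term appears even when the comparator is the policy at the start of the window. It is too large for short windows and for rarely sampled states, and the last iterate requires us to handle both.

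We instead measure the noise relative to the current distance from the comparator. The next definition states what we need at a single state. Throughout, $L\ge1$ is a confidence parameter.

**Definition 1.** Let $z\in\mathcal P$ and $N>0$. A function $g:\mathcal P_+\to(0,\infty)$ is a *$(z,N)$-certificate* if the following holds for every $p\in\mathcal P_+$ and every random pair $(a,Y)$ with $a\sim p$ and $Y\in[0,1]$. With $Q_b=\mathbb E[Y\mid a=b]$ and $\zeta=g(p')-g(p)$,
$$\zeta\le \frac{g(p)}L \tag{C1}$$
and
$$\langle Q,p-z\rangle+\mathbb E\zeta+\frac{L\,\mathbb E\zeta^2}{g(p)}\le\frac{g(p)}N. \tag{C2}$$

Here $N$ stands for the expected number of samples at the state during the window. The constant function $g\equiv N$ is always a certificate.

Eldowa and Paudice (2023, Theorem 1) normalize by the running maximum of the square root of a Bregman divergence, because their noise term scales with that square root. Importance-weighted noise can be as large as the divergence itself. We therefore normalize by the running maximum of the whole potential.

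**Theorem 1.** *Fix $j,m\ge1$ and let $W=\{j,\dots,j+m-1\}$. Let $z$ be a policy and, for each $s$, let $g_s$ be a $(z(s),\mu(s)m)$-certificate, all determined by $\mathcal F_{j-1}$. Under Assumption 1, the following implication holds with probability at least $1-e^{-L}$. If $J(\pi_t)\ge J(z)$ for all $t\in W$, then*
$$\frac1m\sum_{t\in W}\big(J(\pi_t)-J(z)\big)\le e^2H\sum_s d^z(s)\,\frac{g_s(\pi_j(s))}{\mu(s)m}.$$

*Proof.* For $t\ge j$, define
$$\Phi_t=\sum_s\frac{d^z(s)}{\mu(s)}\,g_s(\pi_t(s)),\qquad D_t=\max_{j\le i\le t}\Phi_i,\qquad r_t=\frac{J(\pi_t)-J(z)}H.$$
Let $\Delta_t=\Phi_{t+1}-\Phi_t$ and $\zeta_{t,s}=g_s(\pi_{t+1}(s))-g_s(\pi_t(s))$. The latter is zero unless $s$ is sampled. By (C1), $\Delta_t\le\Phi_t/L\le D_t/L$. By Cauchy–Schwarz,
$$\frac{\Delta_t^2}{D_t}\le\frac{\Delta_t^2}{\Phi_t}\le\sum_s\frac{d^z(s)}{\mu(s)}\,\frac{\zeta_{t,s}^2}{g_s(\pi_t(s))}.$$
Taking conditional expectations cancels the factors $1/\mu(s)$. Hence (1) and (C2) give
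$$r_t+\mathbb E_t\Delta_t+\frac{L\,\mathbb E_t\Delta_t^2}{D_t}\le\frac{\Phi_t}m\le\frac{D_t}m .$$
Since $e^x\le1+x+x^2$ for $x\le1$, and $r_t$ and $D_t$ are $\mathcal F_{t-1}$-measurable, it follows that
$$\mathbb E_t\exp\big(L(\Delta_t+r_t)/D_t\big)\le e^{L/m}.$$
By the tower rule and Markov's inequality, with probability at least $1-e^{-L}$,
$$\sum_{t\in W}\frac{\Delta_t+r_t}{D_t}\le2. \tag{2}$$

The rest of the proof is deterministic. Let $F_t=\log D_t+\Phi_t/D_t$. If $\Phi_{t+1}\le D_t$, then $F_{t+1}-F_t=\Delta_t/D_t$. Otherwise,
$$F_{t+1}-F_t=\log\frac{\Phi_{t+1}}{D_t}+1-\frac{\Phi_t}{D_t}\le\frac{\Delta_t}{D_t}.$$
With $D=D_{j+m}$, summing gives $\sum_{t\in W}\Delta_t/D_t\ge\log(D/\Phi_j)-1$.

Now suppose that $r_t\ge0$ on $W$, and let $R=\sum_{t\in W}r_t$. We may assume $R>0$. Then
$$\sum_{t\in W}\frac{r_t}{D_t}\ge \frac RD\ge1+\log\frac RD.$$
Substituting both bounds in (2) gives $\log(R/\Phi_j)\le2$, which is the claim. ∎

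To apply the theorem we need certificates. The next two lemmas provide them, and are proved in Appendix B. At frequently sampled states we use the Bregman divergence. At rarely sampled states one update can change that divergence too much, so we use a flatter function.

**Lemma 1.** *For damped NPG with $\lambda\ge8\eta L$ and $\lambda A\le1$, the following are $(z,N)$-certificates.*

*(i) If $\eta N\ge1/50$:* $\quad g(p)=\dfrac{\mathrm{KL}(z\|p)}\eta+200\lambda AN$.

*(ii) If $\eta N<1/50$:* $\quad g(p)=\dfrac1{2\eta}\displaystyle\sum_b\frac{(p_b-z_b)^2}{z_b+\beta}+200\lambda AN$, *where* $\beta=\dfrac{\lambda}{\eta N}$.

**Lemma 2.** *For barrier PMD with $\eta L\le1/4$, the following are $(z,N)$-certificates.*

*(i) If $N\ge L$:* $\quad g(p)=B(\bar z,p)/\eta+8\eta LN$, *for any $\bar z\in\mathcal P_+$ with $\|\bar z-z\|_1\le2\eta$.*

*(ii) If $N<L$:* $\quad g(p)=N\|p-z\|_1+8\eta LN$.

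Fix any comparator policy $\pi^\circ$. We state our bounds for both algorithms at once, using the following quantities.

| | Condition | $\varepsilon$ | $K(s)$ |
|---|---|---|---|
| Damped NPG | $\lambda\ge8\eta L$ | $200\lambda A$ | $1+\mathrm{KL}(\pi^\circ(s)\,\Vert\,\pi_1(s))$ |
| Barrier PMD | $\pi_1$ uniform | $8\eta L$ | $A\log(1/\eta)$ |

Coverage enters only through
$$\Gamma_t=\sum_s d^{\pi^\circ}(s)\min\Big\{1,\frac{K(s)}{\eta\mu(s)t}\Big\}.$$

**Corollary 1.** *Under Assumption 1, for either row of the table and any fixed $t$, with probability at least $1-e^{-L}$,*
$$\min_{i\le t}J(\pi_i)-J(\pi^\circ)\le e^2H(\varepsilon+\Gamma_t).$$

For damped NPG, a comparable best-iterate bound follows from the analysis of Neu (2015). The advantage of Theorem 1 appears when $z=\pi_j$. Its right-hand side is then $e^2H\varepsilon$, for every window length and all sampling rates.

## 5 Last Iterate Analysis

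Theorem 1 requires a comparator that is at least as good as every policy in the window. A past iterate has this property if it is the best one from its own time onwards. The theorem then shows that the second half of the window contains an almost equally good iterate. Repeating this argument reaches the current policy after logarithmically many steps. The proofs for this section are in Appendix C.

**Theorem 2.** *Suppose that every $z\in\mathcal P_+$ and $N>0$ admit a $(z,N)$-certificate $g$, chosen measurably in $z$, with $g(z)\le\varepsilon N$. Under Assumption 1, with probability at least $1-\binom T2e^{-L}$,*
$$J(\pi_t)\le J(\pi_i)+15H\varepsilon\lceil\log_2T\rceil\qquad\text{for all }1\le i\le t\le T.$$

Together with the previous section, this gives our main result.

**Corollary 2.** *Let $\delta\in(0,1)$ and $L=\log(eT^2/\delta)$. Under Assumption 1, for either row of the table, the following hold with probability at least $1-\delta$, simultaneously for all $t\le T$. Here $C$ is a universal constant.*

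*(i) Near-monotonicity:*
$$J(\pi_t)-\min_{i\le t}J(\pi_i)\le CH\varepsilon\log(eT).$$

*(ii) Last-iterate error:*
$$J(\pi_t)-J(\pi^\circ)\le CH\big(\varepsilon\log(eT)+\Gamma_t\big).$$

Part (i) involves neither $|\mathcal S|$ nor $\mu$. It holds even when $\rho$ is concentrated on states that are almost never sampled. Part (ii) needs coverage only of the states visited by $\pi^\circ$, although its proof uses the iterates as comparators.

To read off rates, let $M=\sum_sd^{\pi^\circ}(s)/\mu(s)$ and let $\pi_1$ be uniform. For damped NPG, take $\lambda=8\eta L$ and $\eta^2=M\log(eA)/(ALT\log(eT))$. At $t=T$, both bounds are then of order
$$H\sqrt{\frac{MA\,\log(eA)\log(eT)\log(eT/\delta)}T}.$$
For barrier PMD, the choice $\eta=\min\{1/4,\sqrt{MA/(LT)}\}$ gives order
$$H\log(eT)\sqrt{\frac{MA\log(eT/\delta)}T}.$$
Barrier PMD does not need to know $\delta$. For a fixed $\eta$, Corollary 2 holds at every confidence level, even though the importance weights are neither clipped nor damped.

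With uniform restarts we have $M=|\mathcal S|$, so accuracy $\alpha$ takes $\tilde O(|\mathcal S|AH^2/\alpha^2)$ rollouts. On a single trajectory we have $M=1$. If the expected time to visit all states is at most $t_{\rm cov}$ under every policy, accuracy $\alpha$ takes $\tilde O(AH^2(t_{\rm cov}+H)/\alpha^2)$ transitions in expectation. These counts refer to values normalized to $[0,1]$.

We do not claim that the dependence on $H$ is optimal. The analysis also needs the rates $\mu(s)$ to be constant in time. It does not cover function approximation, or schemes that update a state in proportion to how often the current policy visits it.

## 6 NPG Without Damping

Barrier PMD works with unmodified importance weights, so one may ask whether NPG does too. The next theorem, proved in Appendix D, shows that it does not.

**Theorem 3.** *There are universal constants $c,C>0$ such that the following holds for all $T\ge2$ and $H\ge C\log T$. There is an MDP with four states and two actions, sampled with $\mu\equiv1$, on which Algorithm 1 with $B=\mathrm{KL}$, $\lambda=0$, uniform $\pi_1$ and any $\eta\in(0,1/2]$ satisfies*
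$$P\Big(\min_{t\le T}J(\pi_t)-\min_\pi J(\pi)\ge\tfrac1{32}\Big)\ge T^{-C}.$$
*If $\eta\le c/\log T$, this probability is at least $c/(1+\eta T\log T)$.*

Constant accuracy with confidence $1-\delta$ therefore requires $T\ge\min\{e^{H/C},\delta^{-1/C}\}$, even for the best iterate. On the same MDP, both algorithms of Corollary 2 need only $\tilde O(H^2\log(1/\delta))$ rounds.

The second bound is nearly tight. Take $\eta=T^{-1/2}$ and $H$ of order $\log T$. The expected regret bound of Exp3, together with (1) and Markov's inequality, bounds the failure probability by $O(\log T/\sqrt T)$. Theorem 3 bounds it below by $\Omega(1/(\sqrt T\log T))$. The theorem concerns constant step sizes and no baseline, and we make no claim about other variants.

## A Basic Results for the Two Updates

In this appendix $p\in\mathcal P_+$, and $p'$ is its update after the outcome $(a,Y)$. We write $\mathbf e_a$ for the $a$-th basis vector.

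**Lemma 3.** *For damped NPG with $8\eta\le\lambda\le1$, the following hold.*

*(i) For every $z\in\mathcal P$,*
$$\frac{\mathrm{KL}(z\|p')-\mathrm{KL}(z\|p)}\eta=Y\,\frac{z_a-p_a}{p_a+\lambda}+\xi,\qquad 0\le\xi\le\frac\eta{2(p_a+\lambda)}.$$

*(ii) $p'-p=\omega(p-\mathbf e_a)$, where $0\le\omega\le2\eta$ and $p_a|\omega/\eta-Y|\le2\lambda$.*

*Proof.* Let $u=\eta Y/(p_a+\lambda)$, $\kappa=p_a(1-e^{-u})$ and $v=-\log(1-\kappa)$. The update is $p'_b=p_be^{v-u\mathbb 1\{b=a\}}$. Jensen's inequality gives $1-\kappa\ge e^{-p_au}$. Therefore
$$p_au-\frac{\eta^2}{2(p_a+\lambda)}\le p_a\Big(u-\frac{u^2}2\Big)\le\kappa\le v\le p_au\le\eta Y. \tag{3}$$
The divergence changes by $z_au-v$, so (i) holds with $\xi=(p_au-v)/\eta$.

For (ii), we have $p'=(p-\kappa\mathbf e_a)/(1-\kappa)$, so $\omega=\kappa/(1-\kappa)$. By (3),
$$Y-\frac{\lambda+\eta/2}{p_a+\lambda}\le\frac\omega\eta\le\frac Y{1-\eta}\le Y+2\eta,$$
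which gives both bounds. ∎

**Lemma 4.** *For barrier PMD, $\|p'-p\|_1\le2\eta$. Moreover, for every $\bar z\in\mathcal P_+$,*
$$\frac{B(\bar z,p')-B(\bar z,p)}\eta=Y\Big(\frac{\bar z_a}{p_a}-1\Big)+\xi,\qquad0\le\xi\le\eta.$$

*Proof.* Let $\theta_b=p_b/p_b'-1>-1$. The optimality conditions read
$$\theta_b=\eta Y\mathbb 1\{b=a\}-\nu p_b$$
for a multiplier $\nu$. We have $\nu\ge0$, since otherwise every coordinate would decrease. Thus $\theta_b\le0$ for $b\ne a$, and consequently $0\le\theta_a\le\eta$. This gives $\|p'-p\|_1=2(p_a-p_a')\le2\eta$.

Multiply the optimality condition by $\theta_b/(1+\theta_b)$ and sum over $b$. Since $\sum_bp_b\theta_b/(1+\theta_b)=\sum_b(p_b-p'_b)=0$, we obtain
$$\sum_b\frac{\theta_b^2}{1+\theta_b}=\frac{\eta Y\theta_a}{1+\theta_a}.$$
As $\theta_b\le\theta_a$ for all $b$, it follows that $\sum_b\theta_b^2\le\eta^2$.

With $x_b=\bar z_b/p_b-1$, direct expansion gives
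$$B(\bar z,p')-B(\bar z,p)=\sum_bx_b\theta_b+\sum_bh(\theta_b).$$
The first sum equals $\eta Yx_a$, because $\sum_bp_bx_b=0$. The second lies in $[0,\eta^2]$, because $0\le h(\theta)\le\theta^2$ for $\theta\ge-1/2$. ∎

## B Proofs of Section 4

We abbreviate $g(p)$ to $g$.

### B.1 Proof of Lemma 1(i)

Write $k=\mathrm{KL}(z\|p)$ and $x_b=(z_b-p_b)/(p_b+\lambda)>-1$. The definition of $g$ gives $k\le\eta g$ and $g\ge4\lambda A/\eta$. By Lemma 3(i), $\zeta=Yx_a+\xi$, where $0\le\xi\le1/16$ and $\mathbb E\xi\le\eta A/2$.

Decompose $k=\sum_bk_b$ with $k_b=z_b\log(z_b/p_b)-z_b+p_b$. Taylor's theorem gives $k_b\ge(z_b-p_b)^2/(2\max\{z_b,p_b\})$. The maximum is at most $2(p_b+\lambda)$ if $x_b\le1$, and at most $2(z_b-p_b)$ if $x_b>1$. Hence
$$(p_b+\lambda)\min\{x_b^2,|x_b|\}\le4k_b. \tag{4}$$

*Condition (C1).* By (4), $x_a\le\max\{1,4k/\lambda\}\le4\eta g/\lambda$. Also $\xi\le\eta g/\lambda$. Thus $\zeta\le5\eta g/\lambda\le g/L$.

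*Condition (C2).* Let $Z=\sum_bQ_b\max\{x_b,0\}$. Since $p_b-z_b=-(p_b+\lambda)x_b$,
$$\langle Q,p-z\rangle+\mathbb E\zeta=-\lambda\sum_bQ_bx_b+\mathbb E\xi\le2\lambda A-\lambda Z. \tag{5}$$
Next we use $Y^2\le Y$ and apply (4) separately to $x_b\le1$ and $x_b>1$:
$$\mathbb E[Y^2x_a^2]\le\sum_bQ_bp_bx_b^2\le4k+4kZ\le4\eta g(1+Z).$$
Moreover $2\mathbb E\xi^2\le\eta A/16\le\eta g$. Therefore
$$\frac{L\,\mathbb E\zeta^2}g\le9\eta L+8\eta LZ\le2\lambda+\lambda Z.$$
Adding (5) cancels $Z$ and leaves $2\lambda A+2\lambda\le g/N$. ∎

### B.2 Proof of Lemma 1(ii)

Define
$$y_b=\frac{p_b-z_b}{z_b+\beta},\qquad\chi=\sum_b(z_b+\beta)y_b^2,\qquad\Theta=\chi+\beta\|y\|_1,\qquad G=\frac gN=\frac\chi{2\eta N}+200\lambda A .$$
Since $\eta N<1/50$, we have $\beta\ge\lambda$ and $\chi\le G/25$. The Cauchy–Schwarz and AM–GM inequalities give
$$\beta\|y\|_1\le\sqrt{A\beta\chi}=\frac1{10}\sqrt{200\lambda A\cdot\frac\chi{2\eta N}}\le\frac G{20},$$
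so $\Theta\le G/10$. Similarly,
$$\|y\|_\infty\le\sqrt{\frac\chi\beta}=\frac\eta\lambda\sqrt{\frac\chi\eta\cdot\lambda N}\le\frac g{8L}. \tag{6}$$
By Lemma 3(ii), $\zeta=\zeta_1+\zeta_2$, where
$$\zeta_1=\frac\omega\eta\big(\langle y,p\rangle-y_a\big)$$
and
$$0\le\zeta_2=\frac{\omega^2}{2\eta}\sum_b\frac{(p_b-\mathbb 1\{b=a\})^2}{z_b+\beta}\le2\eta\Big(\sum_b\frac{p_b}{z_b+\beta}+\frac1{z_a+\beta}\Big).$$

*Condition (C1).* By (6), $|\zeta_1|\le4\|y\|_\infty\le g/(2L)$. Also $\zeta_2\le4\eta/\beta=4(\eta/\lambda)^2\lambda N\le g/(2L)$.

*Condition (C2).* We start from the identity
$$p_by_b-(p_b-z_b)=(z_b+\beta)y_b^2-\beta y_b.$$
It shows that $|\langle y,p\rangle|\le\Theta$ and $\big|\sum_bQ_bp_by_b-\langle Q,p-z\rangle\big|\le\Theta$. By Lemma 3(ii), replacing $\omega/\eta$ with $Y$ changes $\mathbb E\zeta_1$ by at most
$$2\lambda\big(A|\langle y,p\rangle|+\|y\|_1\big)\le4\Theta,$$
where we used $\lambda A\le1$ and $\lambda\le\beta$. Consequently,
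$$\langle Q,p-z\rangle+\mathbb E\zeta_1\le6\Theta\le0.6\,G.$$
Since $p_b\le(z_b+\beta)(1+|y_b|)$, we also have
$$\mathbb E\zeta_2\le4\eta(A+\|y\|_1)\le\frac{\lambda A+\Theta}2\le0.1\,G$$
and
$$\mathbb E\zeta_1^2\le4\sum_bp_by_b^2\le4\chi(1+\|y\|_\infty).$$
Using $\chi\le2\eta g$, (6) and $\zeta_2\le g/(2L)$, we get
$$\frac{L\,\mathbb E\zeta_1^2}g\le8\eta L+\frac\chi2\le\frac G{40},\qquad\frac{L\,\mathbb E\zeta_2^2}g\le\frac{\mathbb E\zeta_2}2\le\frac G{20}.$$
Hence $L\,\mathbb E\zeta^2/g\le0.15\,G$, and the left-hand side of (C2) is at most $0.85\,G$. ∎

### B.3 Proof of Lemma 2

*(i)* Write $B=B(\bar z,p)$ and $x_b=\bar z_b/p_b-1$. By Lemma 4, $\zeta=Yx_a+\xi$ with $0\le\xi\le\eta$. The elementary inequality $x^2\le2h(x)\max\{1,1+x\}$ yields
$$\mathbb Ex_a^2\le2\sum_b\max\{p_b,\bar z_b\}\,h(x_b)\le2B\qquad\text{and}\qquad x_a\le2B+\sqrt{2B}.$$
Since $\eta L\le1/4$, we have $2B\le B/(2\eta L)$. By AM–GM, $\sqrt{2B}\le B/(2\eta L)+\eta L$. As $N\ge L$, it follows that $\zeta\le B/(\eta L)+2\eta L\le g/L$. This is (C1).

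For (C2), note that $\mathbb E[Yx_a]=\langle Q,\bar z-p\rangle$ and $\langle Q,\bar z-z\rangle\le\eta$. Also $\mathbb E\zeta^2\le4B+2\eta^2\le4\eta g$. The left-hand side of (C2) is thus at most $2\eta+4\eta L\le g/N$.

*(ii)* By Lemma 4, $|\zeta|\le2\eta N\le g/L$, which gives (C1). The left-hand side of (C2) is then at most
$$\|p-z\|_1+2\mathbb E|\zeta|\le\|p-z\|_1+4\eta L\le g/N.\qquad∎$$

### B.4 Proof of Corollary 1

If $\lambda A>1$ for damped NPG, or $\eta L>1/4$ for barrier PMD, then $\varepsilon>1$ and the claim is trivial. Otherwise we apply Theorem 1 with $j=1$, $m=t$ and $z=\pi^\circ$. Let $N=\mu(s)t$.

At states with $\eta N\le K(s)$, we use the constant certificate. At all other states $\eta N>K(s)\ge1$, so part (i) of Lemma 1 or Lemma 2 applies. For barrier PMD we choose $\bar z=(1-\eta)\pi^\circ(s)+\eta\pi_1(s)$, which satisfies
$$B(\bar z,\pi_1(s))=-\sum_b\log(A\bar z_b)\le A\log(1/\eta).$$
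In every case, $g_s(\pi_1(s))/N\le\varepsilon+\min\{1,K(s)/(\eta N)\}$.

If some $\pi_i$ with $i\le t$ is better than $\pi^\circ$, the claim holds immediately. If not, it follows from Theorem 1. ∎

## C Proofs of Section 5

### C.1 Proof of Theorem 2

For each pair $j<t\le T$, apply Theorem 1 to the window $\{j,\dots,t\}$ with $z=\pi_j$. By a union bound, with probability at least $1-\binom T2e^{-L}$, the following holds for all such pairs. If $j$ minimizes $J(\pi_i)$ over $i\in\{j,\dots,t\}$, then
$$\sum_{i=j}^t\big(J(\pi_i)-J(\pi_j)\big)\le e^2H\varepsilon\,(t-j+1). \tag{7}$$

We work on this event and fix $t$. Let $j_0$ minimize $J(\pi_i)$ over $i\le t$. Given $j_k<t$, let $m_k=t-j_k+1$, and let $j_{k+1}$ minimize $J(\pi_i)$ over the last $\lceil m_k/2\rceil$ indices of $\{j_k,\dots,t\}$.

Each $j_k$ is a minimizer over $\{j_k,\dots,t\}$. So (7) applies with $j=j_k$, and all its summands are nonnegative. Keeping only the last $\lceil m_k/2\rceil$ of them gives
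$$J(\pi_{j_{k+1}})-J(\pi_{j_k})\le2e^2H\varepsilon\le15H\varepsilon.$$
Since $m_{k+1}\le\lceil m_k/2\rceil$, the sequence reaches $t$ within $\lceil\log_2T\rceil$ steps. Summing over these steps proves the theorem. ∎

### C.2 Proof of Corollary 2

As in Appendix B.4, we may assume that the hypotheses of Lemma 1 or Lemma 2 hold. For $z\in\mathcal P_+$, their certificates satisfy $g(z)=\varepsilon N$, where we take $\bar z=z$ in Lemma 2(i). Theorem 2 therefore gives (i). Adding the bound of Corollary 1 for each $t\le T$ gives (ii). The total failure probability is at most $\big(\binom T2+T\big)e^{-L}\le\delta$. ∎

## D Proof of Theorem 3

In our construction, the optimal first action looks bad until a later state has been learned. During this period its probability becomes small. Two unlucky samples can then suppress it for the rest of the run.

### D.1 The MDP

Let $\ell=1+\log(2T)$ and assume $H\ge4000\ell$, so that $\gamma\ge1/2$. The initial state $s_0$ has cost $0$. The other three states are absorbing.

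- At $s_1$, one action has cost $0$ and the other has cost $1$.
- At $s_2$, both actions have cost $1/4$.
- At $s_3$, both actions have cost $1$.

From $s_0$, the action *enter* leads to $s_1$ or $s_3$, and the action *leave* leads to $s_2$ or $s_3$, each with probability $1/2$. Every state receives an independent rollout in every round. The return is the cost at a geometric time, as in Section 3. At $s_0$, the return therefore equals $1$ with probability at least $\gamma/2\ge1/4$ under either action.

Let $y_t$ be the probability that $\pi_t$ gives to the costly action at $s_1$. Let $p_t=\pi_t(\text{enter}\mid s_0)$ and $x_t=\log((1-p_t)/p_t)$, so that $x_1=0$. Then
$$J(\pi_t)-\min_\pi J(\pi)=\frac\gamma2\Big(p_ty_t+\frac{1-p_t}4\Big).$$
This is at least $1/32$ whenever $y_t\ge1/4$ or $x_t\ge0$.

Sampling *enter* increases $x_t$ by $\eta Y(1+e^{x_t})$. Sampling *leave* decreases it by $\eta Y(1+e^{-x_t})$. In particular,
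$$\mathbb E_t[x_{t+1}-x_t]=\frac{\eta\gamma}2\Big(y_t-\frac14\Big),\qquad\text{and}\qquad x_{t+1}\ge x_t-2\eta\ \text{ whenever }x_t\ge0. \tag{8}$$

### D.2 Suppression of the Optimal Action

**Lemma 5.** *Let $k\ge0$, and suppose that $x_t\ge k+1$ at some stopping time. With conditional probability at least $\frac1{128}\min\{1,e^{-k}/\eta\}$, the process does not become negative before it reaches a value of at least $\eta e^k$.*

*Proof.* By (8), the process must spend at least $\lfloor1/(2\eta)\rfloor\ge1/(4\eta)$ rounds in $[k,k+1]$ before it becomes negative. In each such round, the outcome $(\text{enter},Y=1)$ has conditional probability at least $1/(4(1+e^{k+1}))\ge e^{-k}/16$. This outcome takes the process above $\eta e^k$. The probability of avoiding it in the first $\lfloor1/(2\eta)\rfloor$ such rounds is at most $\exp(-e^{-k}/(64\eta))$, and the claim follows. ∎

Let $x_*=1+\log(\ell/\eta)$. Starting from $x_t\ge x_*$, apply Lemma 5 with $k=\log(\ell/\eta)$, whose target level is $\ell$. Then apply it with $k=\ell-1=\log(2T)$, whose target level is $2\eta T$. From that level, (8) keeps the process nonnegative for $T$ rounds. Hence, once the process has reached $x_*$,
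$$\text{it stays nonnegative up to time $T$ with conditional probability at least }\frac{c_1}{\ell\max\{1,\eta T\}}, \tag{9}$$
where $c_1>0$ is universal.

### D.3 Small Step Sizes

Let $\eta\le c_0/\ell$ for a small universal constant $c_0$, and let $n=\lceil800\ell/\eta\rceil$.

We first show that $s_1$ is learned slowly. Define $w_t=\log((1-y_t)/y_t)$, so that $w_1=0$, and let $\sigma$ be the first time at which $|w_t|>1/2$. Before $\sigma$ we have $3/8\le y_t\le5/8$, so the increments of $w_t$ are at most $3\eta$ in absolute value. Their conditional mean is $\eta/H$, because the two action values at $s_1$ differ by $1/H$. Since $n\eta/H\le1/4$, Kolmogorov's inequality for martingales gives
$$P(\sigma\le n)\le144\,\eta^2n\le1/4$$
when $c_0$ is small enough.

If $n\ge T$, then $y_t\ge3/8$ for all $t\le T$ with probability at least $3/4$, and we are done.

Otherwise $\ell/\eta\le T$, so $x_*\le\ell$ and $\eta T\ge1$. Let $\tau$ be the minimum of $n$, $\sigma$ and the first time at which $x_t\ge x_*$. Before $\tau$, the drift of $x_t$ is at least $\eta/32$ by (8), and its upward jumps are at most $\eta+e\ell\le3\ell$. Thus $x_\tau\le4\ell$, and optional stopping gives
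$$\mathbb E\tau\le1+128\,\ell/\eta\le n/4.$$
So $P(\tau=n)\le1/4$, and therefore $P(x_\tau\ge x_*)\ge1/2$.

All iterates before $\tau$ have $y_t\ge3/8$. Applying (9) at time $\tau$ shows that all $T$ iterates have error at least $1/32$ with probability at least $c_1/(2\ell\eta T)$. This proves both claims of the theorem for $\eta\le c_0/\ell$.

### D.4 Large Step Sizes

Let $c_0/\ell<\eta\le1/2$. Consider the event that the outcome at $s_0$ is $(\text{enter},Y=1)$ in every round until $x_t\ge x_*$. On this event $x_t$ increases from $0$. For each integer $k\ge0$, it spends at most $1+e^{-k}/\eta$ rounds in $[k,k+1)$. Each of these rounds has the required outcome with conditional probability at least $e^{-k-3}$. The event therefore has probability at least
$$\exp\Big(-\sum_{0\le k<x_*}(k+3)\big(1+e^{-k}/\eta\big)\Big)=\exp\big(-O(x_*^2+1/\eta)\big).$$
Since $1/\eta=O(\ell)$ and $x_*=O(\log\ell)$, this is at least $T^{-O(1)}$. Combining it with (9) completes the proof. ∎
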